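# The First Optimal Policy Is Clustered: A Short Proof of the Guarantees for Incremental Clustering and Expansion in Dec-POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

This article gives a short, self-contained proof of the main guarantee of Oliehoek, Spaan, Amato, and Whiteson (2013) for *decentralized partially observable Markov decision processes (Dec-POMDPs)*: clustering probabilistically equivalent histories is lossless, and the planners GMAA\*-IC and GMAA\*-ICE are *complete* and *search equivalent*. The original proof modifies an optimal policy until it is clustered. We observe that the lexicographically first optimal policy needs no modification. Each sub-tree it reaches is the first maximizer of a function that equivalent histories share, so the policy survives every merge that the planners perform. The proof covers both the averaged payoffs of the original analysis and the minimum payoffs of the original pseudocode. We also make explicit two conventions on which the original argument relies, and show by example that the guarantee fails without them.

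## 1. Introduction

A team of agents must often act on private, noisy observations. The Dec-POMDP is a standard model of this situation, and *generalized multiagent A\* (GMAA\*)* solves it by searching a tree of partial policies (Szer, Charpillet, & Zilberstein, 2005; Oliehoek, Spaan, & Vlassis, 2008). A node of this tree can have doubly exponentially many children.

Oliehoek, Spaan, Amato, and Whiteson (2013), henceforth OSAW, reduce this cost in two ways. *Incremental clustering* merges histories that give an agent the same information, which yields GMAA\*-IC. *Incremental expansion* also generates children one at a time, which yields GMAA\*-ICE. Their main result is that both planners return an optimal policy and select the same nodes in the same order.

The difficulty lies in clustering. It is easy to make an optimal policy agree on one pair of equivalent histories. However, equivalence depends on the policy, so this repair can change which later histories are equivalent. Moreover, the planner compares clusters formed by earlier merges, and these must be related to individual histories. Both problems disappear if one starts from the right optimal policy.

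### 1.1 Contributions

1. We show by one exchange argument that the lexicographically first optimal policy survives any merge. Lossless clustering (OSAW's Corollary 1) is a special case.
2. We deduce completeness (their Theorem 4 and Corollary 3) for any number of agents and any order of merging. No reduction theorem for Bayesian games is needed, and we never have to show that equivalence propagates to later stages.
3. We obtain search equivalence (their Theorem 5) from the same property of the open list that gives completeness.

No result from the literature is used in the proofs.

### 1.2 Organization

Section 2 describes the model and the search. Section 3 treats clustering. Section 4 treats incremental expansion and proves the guarantees. Section 5 discusses the hypotheses and compares the proofs, Section 6 reviews related work, and Section 7 concludes.

## 2. Background

**Definition 1.** A *Dec-POMDP* has $n$ agents, a finite state set, finite action and observation sets for each agent, probabilities $\Pr(s',\boldsymbol o\mid s,\boldsymbol a)$, rewards $R(s,\boldsymbol a)$, an initial state distribution, and a finite horizon $h$.

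Bold symbols denote tuples indexed by agents. A *history* of agent $i$ is a sequence $x$ of its observations, and $\boldsymbol x^t$ is the random joint history at stage $t$. A *policy* $\pi_i$ assigns an action to each history of length less than $h$. The value $V(\boldsymbol\pi)$ of a joint policy is its expected total reward, and $V^*$ is the largest such value.

The *sub-tree policy* $\pi_i|_x$ is the map $z\mapsto\pi_i(xz)$. Let $V(s,\boldsymbol\gamma)$ be the expected remaining reward when the agents follow sub-tree policies $\boldsymbol\gamma$ from state $s$. By the Markov property, for each $t<h$,

$$V(\boldsymbol\pi)=V^{<t}+\mathbf E\big[V(s^t,\boldsymbol\pi|_{\boldsymbol x^t})\big],\tag{2.1}$$

where $V^{<t}$ is the expected reward before stage $t$. Both $V^{<t}$ and the distribution of $(s^t,\boldsymbol x^t)$ are determined by the *past joint policy*, that is, by the actions at positive-probability histories of length less than $t$.

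### 2.1 Heuristic Search Methods

**Definition 2.** Given a past joint policy for stage $t$, a *typing* gives each agent a family of disjoint sets of length-$t$ histories, called *types*. Each type has positive probability, and each history of positive probability lies in a type. A *joint type* $\boldsymbol X$ is a product of types, one for each agent.

A node $q$ at depth $t<h$ of the search tree carries a past joint policy and a typing. It has one child $(q,\boldsymbol\beta)$ for each tuple $\boldsymbol\beta$ of maps from types to actions. Nodes at depth $h$ are *leaves*. They specify joint policies, with arbitrary actions at histories that lie in no type. The root has heuristic value $+\infty$, and

$$\hat v(q,\boldsymbol\beta)=V^{<t}+\sum_{\boldsymbol X:\,\Pr(\boldsymbol X)>0}\Pr(\boldsymbol X)\,u(\boldsymbol X,\boldsymbol\beta(\boldsymbol X)).\tag{2.2}$$

The types and the payoffs $u$ form the node's *collaborative Bayesian game*. Given a heuristic $\widehat Q$, the payoff $u(\boldsymbol X,\boldsymbol a)$ is either the probability-weighted *average* or the *minimum* of $\widehat Q(\boldsymbol x,\boldsymbol a)$ over $\boldsymbol x\in\boldsymbol X$. OSAW use the average in their equation (3.13) and the minimum in their Algorithms 6 and 7. We allow either rule.

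The search keeps an *open list*, initially containing the root, and the heuristic value $\underline v$ of the best leaf found, initially $-\infty$. Entries are ranked by a total order that puts larger heuristic values first. Each iteration *selects* and removes the top entry:

- If its depth is $h-1$, its best child is computed, and is recorded if it improves $\underline v$.
- Otherwise, all its children are inserted.

Entries of heuristic value at most $\underline v$ are then pruned. When the list is empty, the last recorded leaf is returned.

### 2.2 Heuristics

A past joint policy determines the actions taken along each history. Heuristics may depend on these actions, which we omit from the notation. We write $b_{\boldsymbol x}(s)=\Pr(s^t=s\mid\boldsymbol x^t=\boldsymbol x)$ for the *joint belief*.

**Definition 3.** A heuristic is *suitable* if it has the form of OSAW's equation (2.9),

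$$\widehat Q(\boldsymbol x,\boldsymbol a)=\mathbf E\big[R(s^t,\boldsymbol a)+\widehat V(\boldsymbol x^{t+1})\mid\boldsymbol x,\boldsymbol a\big].$$

Here $\widehat V=0$ at stage $h$. At earlier stages, for any optimal joint policy and any joint history $\boldsymbol x$ that it reaches, $\widehat V(\boldsymbol x)$ is at least the policy's expected remaining reward given $\boldsymbol x$.

We use only two immediate consequences:

$$\widehat Q(\boldsymbol x,\boldsymbol a)=\sum_s b_{\boldsymbol x}(s)R(s,\boldsymbol a)\qquad\text{at stage }h-1,\tag{2.3}$$

$$\widehat Q(\boldsymbol x,\boldsymbol\pi(\boldsymbol x))\ge\sum_s b_{\boldsymbol x}(s)V(s,\boldsymbol\pi|_{\boldsymbol x})\qquad\text{if }\boldsymbol\pi\text{ is optimal and reaches }\boldsymbol x.\tag{2.4}$$

## 3. Clustering

This section identifies an optimal policy that no merge can exclude, and then follows it down the search tree.

### 3.1 Lossless Clustering in Dec-POMDPs

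**Criterion 1** (Probabilistic equivalence). Two types $X,Y$ of agent $i$ are *probabilistically equivalent (PE)* if

$$\Pr(s,\boldsymbol Z\mid X)=\Pr(s,\boldsymbol Z\mid Y)\tag{3.1}$$

for every state $s$ and every tuple $\boldsymbol Z$ of types of the other agents. A *merge* replaces two PE types by their union.

When all types are singletons, this is OSAW's criterion for histories. For general types, it is the test made by their clustering algorithm.

Order each agent's actions and observations arbitrarily, and list its histories in dictionary order. A policy or sub-tree policy then becomes a word whose letters are actions. A joint policy is the concatenation of the agents' words. We compare words lexicographically. Each sub-tree occupies a block of consecutive letters, so *replacing sub-trees by earlier ones gives an earlier joint policy*.

**Definition 4.** Let $\boldsymbol\pi^\circ$ be the first optimal joint policy in this order. It *respects* a typing for its past joint policy if, for every agent $i$ and every type $X$ of that agent, the sub-tree $\pi_i^\circ|_x$ is the same for all $x\in X$. We then denote this sub-tree by $\gamma_X$.

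**Lemma 1** (Merging). *If $\boldsymbol\pi^\circ$ respects a typing, it still does so after a merge.*

*Proof.* For a type $X$ and a sub-tree policy $\gamma$ of agent $i$, put

$$W_X(\gamma)=\sum_{s,\boldsymbol Z}\Pr(s,\boldsymbol Z\mid X)\,V(s,\langle\gamma,\boldsymbol\gamma_{\boldsymbol Z}\rangle).$$

By (2.1), replacing $\gamma_X$ by $\gamma$ at every history in $X$ changes the value of $\boldsymbol\pi^\circ$ by

$$\Pr(X)\,\big(W_X(\gamma)-W_X(\gamma_X)\big).$$

Since $\boldsymbol\pi^\circ$ is optimal, $\gamma_X$ maximizes $W_X$. An earlier maximizer would give an earlier optimal joint policy, so $\gamma_X$ is the *first* maximizer of $W_X$. If $X$ and $Y$ are PE, then $W_X=W_Y$, and hence $\gamma_X=\gamma_Y$. □

**Theorem 1** (Lossless clustering). *The optimal joint policy $\boldsymbol\pi^\circ$ assigns the same sub-tree policy to any two histories that are PE under it, for every agent and at every stage.*

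*Proof.* The typing by singletons is trivially respected. Apply Lemma 1. □

The identity $W_X=W_Y$ does not use optimality. For singletons it holds whatever sub-trees the other agents follow, which is best-response equivalence (OSAW's Theorem 2).

### 3.2 GMAA\* with Incremental Clustering

GMAA\*-IC builds the typing of a node in two steps:

1. *Extend.* For each type $X$ at the parent and each observation $o$ of the same agent, form $Xo=\{xo:x\in X\}$. Discard the sets of probability zero.
2. *Cluster.* Perform merges.

At the root, each agent has one type, containing the empty history. We allow any number of merges, in any order. We also allow a node to start from singletons in place of step 1, so that plain GMAA\* and non-incremental clustering are covered too.

**Lemma 2** (An optimal branch). *There is a branch from the root to a leaf whose nodes all prescribe the actions of $\boldsymbol\pi^\circ$, and whose typings are all respected by $\boldsymbol\pi^\circ$.*

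*Proof.* Proceed down from the root. Singletons are respected, and so is the extension of a respected typing, because $\pi_i^\circ|_{xo}=(\pi_i^\circ|_x)|_o$. By Lemma 1, the typing is still respected after clustering. In particular, $\boldsymbol\pi^\circ$ takes a single action on each type. These actions define the next node of the branch. □

The next lemma is needed only for minimum payoffs.

**Lemma 3** (Common beliefs). *At any node, the joint histories in a joint type of positive probability all have positive probability and the same joint belief.*

*Proof.* Let $\mu(\boldsymbol x)$ be the vector $(\Pr(s,\boldsymbol x))_s$. It suffices to show that, within any joint type, these vectors are positive multiples of one another (possibly all zero). This holds for singletons.

Extension preserves the property. All histories in a joint type take the same joint action $\boldsymbol a$, so appending $\boldsymbol o$ multiplies their vectors by the same matrix $(\Pr(s',\boldsymbol o\mid s,\boldsymbol a))_{s',s}$.

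Merging $X$ and $Y$ also preserves it. By (3.1), the sums of $\mu$ over $X\times\boldsymbol Z$ and over $Y\times\boldsymbol Z$ are positive multiples of each other, and by induction each sum is a positive multiple of each of its terms. □

**Lemma 4** (Heuristic values). *With a suitable heuristic, the heuristic value of every leaf is its true value, and every node on the branch of Lemma 2 has heuristic value at least $V^*$.*

*Proof.* With average payoffs, (2.2) reads

$$\hat v(q,\boldsymbol\beta)=V^{<t}+\mathbf E\big[\widehat Q(\boldsymbol x^t,\boldsymbol a^t)\big],\tag{3.2}$$

where $\boldsymbol a^t$ is the joint action that $\boldsymbol\beta$ prescribes. For a leaf, this is the true value by (2.3). On the branch, it is at least $V(\boldsymbol\pi^\circ)=V^*$ by (2.4) and (2.1).

With minimum payoffs, (3.2) holds with $\widehat Q$ replaced by its minimum over the joint type. The right side of (2.3) is constant on each joint type by Lemma 3. On the branch, so is the right side of (2.4) for $\boldsymbol\pi^\circ$, by Lemmas 2 and 3. Both relations therefore hold for the minimum, and the same calculation applies. □

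## 4. Incremental Expansion

The rest of the argument concerns only search in a finite tree.

### 4.1 GMAA\* with Incremental Clustering and Expansion

GMAA\*-ICE searches the same tree as GMAA\*-IC. When it selects an entry of depth less than $h-1$, it generates and inserts just one child, which has the largest heuristic value among those not yet generated. It then reinserts the parent as a *placeholder* with that child's heuristic value. If no child remains, the entry is dropped.

Below, "node" never means a placeholder. In either planner, call a node of depth less than $h$ *waiting* if it has not been selected, it is the root or its parent has been selected, and its heuristic value exceeds $\underline v$.

**Lemma 5** (Waiting nodes). *Between iterations, every waiting node $q$ is either on the open list, or is an ungenerated child of a listed placeholder whose value is at least $\hat v(q)$.*

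*Proof.* Since $\underline v$ never decreases, no entry of value at least $\hat v(q)$ has been pruned. Thus $q$ is on the list if it has been generated. Otherwise the planner is GMAA\*-ICE. The latest expansion of the parent then produced a sibling of value at least $\hat v(q)$, and left a placeholder with that value. □

Both planners terminate, since each iteration either generates a new node or removes an entry without replacing it.

### 4.2 Theoretical Guarantees

**Theorem 2** (Completeness). *With a suitable heuristic, GMAA\*-IC and GMAA\*-ICE return an optimal joint policy, however ties are broken.*

*Proof.* Suppose that $\underline v<V^*$, and consider the branch of Lemma 2. Its node at depth $h-1$ has not been selected, since that would have raised $\underline v$ to $V^*$. By Lemma 4, its first unselected node has heuristic value at least $V^*$, and so is waiting. By Lemma 5, the list contains an entry of value at least $V^*$.

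The search therefore stops only when $\underline v\ge V^*$. By Lemma 4, $\underline v$ is the true value of the returned policy. □

To compare the order of selection, we must say how ties are broken. We use the following convention, which is property 3 in OSAW's Definition 11:

**(T)** A placeholder outranks its ungenerated children.

This is automatic when siblings have distinct heuristic values. In general, it is enough to rank placeholders first among entries of equal value.

**Theorem 3** (Search equivalence). *For any heuristic, if GMAA\*-IC and GMAA\*-ICE rank nodes in the same way and (T) holds, they select the same sequence of nodes.*

*Proof.* Suppose that they have selected the same nodes so far. They then have the same $\underline v$ and the same waiting nodes, and selecting a placeholder changes neither. Every node on either list is waiting. So if no node is waiting, neither planner selects another node.

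Otherwise, let $q$ be the highest ranked waiting node. By Lemma 5 and (T), until $q$ is selected each list contains $q$ or a placeholder that outranks it. Neither planner can therefore stop or select another node first. As both terminate, both select $q$ next. □

### 4.3 Implementation Variants

OSAW pass two bounds to the solver that generates children. The lower bound withholds children that cannot improve $\underline v$, which is a form of pruning.

The upper bound stops the last-stage solver as soon as a leaf attains the heuristic value of the selected node. While $\underline v<V^*$, that value is at least $V^*$ by the proof of Theorem 2, so such a leaf is a best child. Once $\underline v=V^*$, no leaf changes $\underline v$. The shortcut thus affects neither theorem.

Pruning may also be delayed or omitted. Theorem 2 is unaffected, since it uses only that no entry of value above $\underline v$ is pruned. Leftover entries rank below all waiting nodes. The selections of the two planners therefore still agree until no node is waiting, when an optimal policy has been found and the search can stop.

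## 5. Discussion

### 5.1 The Two Conventions

OSAW ask that $\widehat V$ overestimate the value of "an optimal joint policy". Definition 3 reads this as *any* optimal joint policy, although the proof needs it only for $\boldsymbol\pi^\circ$.

One could instead assume what their proof of completeness uses: payoffs are averaged, and the node values of plain GMAA\* are admissible and exact at leaves. This reading is covered as well. Indeed, (3.2) is the value that plain GMAA\* assigns, so Lemma 4 follows directly from Lemma 2. Overestimating one arbitrary optimal policy, however, is not enough.

*Example 1.* One agent has actions $0,1,\bot$, and $h=3$. Its first action has no effect, and it then observes a fair coin $c$ that is independent of the state. Its second action is stored in the state, and the next observation is constant. The only reward comes at the last stage. It is $3/4$ if the stored action is $\bot$, it is $1$ if the agent repeats a stored $0$ or $1$, and it is $0$ otherwise.

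Playing $c$ at both of the last two stages is optimal. Let $\widehat V$ be the value of continuing with this policy. The two coin outcomes are PE and are merged. The second actions $0$ and $1$ then have heuristic value at most $1/2$, while $\bot$ has $3/4$. The search returns value $3/4$, although $V^*=1$.

Convention (T) cannot be dropped either. OSAW's Definition 5 breaks ties by greater depth and then lexically. Applied literally to placeholders, this rule does not ensure (T), and search equivalence can fail.

*Example 2.* Take one agent, one state, one observation, actions $a<b$, zero rewards, and $h=3$. Nodes are action sequences. Let $\widehat V(a)=2$ and $\widehat V(b)=\widehat V(aa)=\widehat V(ab)=1$, with all other values zero. This heuristic is suitable.

After the root, GMAA\*-IC selects $a,ab,aa,b$. In GMAA\*-ICE, the placeholder for $a$ has value $1$ and depth $1$, so it loses the lexical tie to $b$. Hence $b$ is selected before the second child of $a$. Both planners still return an optimal policy, as Theorem 2 guarantees.

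### 5.2 Comparison with the Original Proof

| Step in OSAW | In this article |
|---|---|
| Multiagent beliefs and best responses (Lemma 2, Theorem 2) | The identity $W_X=W_Y$ |
| Modifying an optimal policy (Corollary 1) | Not needed, by the choice of $\boldsymbol\pi^\circ$ |
| Propagation of PE (Lemma 1) | Equal trees have equal sub-trees |
| Admissibility and game reduction (Theorems 1 and 3, Corollary 2) | Lemma 4, with an inequality on one branch only |
| Four-part equivalence of open lists (Definition 11, Lemma 4) | Lemma 5, about a single list |

The proof of OSAW's Corollary 1 assumes without loss of generality that only one pair of histories needs repair. Justifying this requires an order of repairs that terminates, an issue that does not arise here. The only belief update in our proof is in Lemma 3. It serves the minimum payoffs, which the original proof does not treat.

## 6. Related Work

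Probabilistic equivalence is due to Oliehoek, Whiteson, and Spaan (2009), who showed that equivalent histories have the same optimal Q-values. The closest proof to ours is OSAW's, which uses the multiagent beliefs of Hansen, Bernstein, and Zilberstein (2004). The exchange of sub-trees in Lemma 1 is their best-response idea. What we add is to apply it to one canonical optimum, and directly to the planner's types.

Dibangoye, Amato, Buffet, and Charpillet (2016) study lossless compression of histories through occupancy states. Koops, Junges, and Jansen (2024) extend clustering to sliding-window policies. They derive losslessness from a result of Hansen et al. together with a separate lemma that the clustering is incremental. In decentralized control, Tavafoghi, Ouyang, and Teneketzis (2018) give general conditions under which private information can be compressed without loss.

Choosing a lexicographically first solution is a standard device, used for instance to break symmetries in search (Crawford, Ginsberg, Luks, & Roy, 1996). We are not aware of an earlier use for Dec-POMDP clustering.

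Section 4 streamlines known arguments. The proof of Theorem 2 follows the classical analysis of A\* (Hart, Nilsson, & Raphael, 1968), and Lemma 5 isolates the essential part of OSAW's open-list invariant. Related forms of partial expansion were developed by Yoshizumi, Miura, and Ishida (2000) and by Felner et al. (2012).

## 7. Conclusions

The lexicographically first optimal policy resolves identical choices identically, so merging equivalent types never excludes it. It therefore marks a branch of the clustered search tree, which best-first search cannot prune before it has found an optimal policy. The argument depends on exact equivalence, because a small change in $W_X$ can change its first maximizer. Guarantees for lossy clustering would need a different argument.

## References

Crawford, J., Ginsberg, M., Luks, E., & Roy, A. (1996). Symmetry-breaking predicates for search problems. In *Proc. KR*.

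Dibangoye, J. S., Amato, C., Buffet, O., & Charpillet, F. (2016). Optimally solving Dec-POMDPs as continuous-state MDPs. *Journal of Artificial Intelligence Research, 55*, 443–497.

Felner, A., Goldenberg, M., Sharon, G., Stern, R., Beja, T., Sturtevant, N., Schaeffer, J., & Holte, R. (2012). Partial-expansion A\* with selective node generation. In *Proc. AAAI*, 471–477.

Hansen, E. A., Bernstein, D. S., & Zilberstein, S. (2004). Dynamic programming for partially observable stochastic games. In *Proc. AAAI*.

Hart, P. E., Nilsson, N. J., & Raphael, B. (1968). A formal basis for the heuristic determination of minimum cost paths. *IEEE Transactions on Systems Science and Cybernetics, 4*(2), 100–107.

Koops, W., Junges, S., & Jansen, N. (2024). Approximate Dec-POMDP solving using multi-agent A\*. arXiv:2405.05662.

Oliehoek, F. A., Spaan, M. T. J., Amato, C., & Whiteson, S. (2013). Incremental clustering and expansion for faster optimal planning in decentralized POMDPs. *Journal of Artificial Intelligence Research, 46*, 449–509. arXiv:1402.0566.

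Oliehoek, F. A., Spaan, M. T. J., & Vlassis, N. (2008). Optimal and approximate Q-value functions for decentralized POMDPs. *Journal of Artificial Intelligence Research, 32*, 289–353.

Oliehoek, F. A., Whiteson, S., & Spaan, M. T. J. (2009). Lossless clustering of histories in decentralized POMDPs. In *Proc. AAMAS*, 577–584.

Szer, D., Charpillet, F., & Zilberstein, S. (2005). MAA\*: A heuristic search algorithm for solving decentralized POMDPs. In *Proc. UAI*.

Tavafoghi, H., Ouyang, Y., & Teneketzis, D. (2018). A unified approach to dynamic decision problems with asymmetric information, Part I: Non-strategic agents. arXiv:1812.01130.

Yoshizumi, T., Miura, T., & Ishida, T. (2000). A\* with partial expansion for large branching factor problems. In *Proc. AAAI*.
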